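\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}
\title{An Exact Complexity Theory for Byzantine Resilient\\ Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
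\maketitle

\begin{abstract}
In distributed learning with malicious nodes, an aggregation rule is called Byzantine resilient if its output is positively correlated with the gradient and has controlled moments. We determine how many resilient aggregates an optimal algorithm needs under expected smoothness. For stationary points the answer is of order $\eps^{-4}$, and Byzantine Resilient SGD attains it with the best possible leading constant. Convexity does not improve even this constant. For minimizing a smooth convex function, Byzantine Resilient SGD can fail under every choice of learning rates. A vanishing weight decay restores convergence at the rate $K^{-1/3}$, and no randomized algorithm improves this rate or its leading constant. For strongly convex objectives, the optimal complexity exceeds that for unbiased gradients by a full factor of the condition number.
\end{abstract}

\section{Introduction}
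A server that trains a model from the stochastic gradients of many nodes must allow for some of them being Byzantine, that is, free to report anything. The usual defence replaces the average of the reports by a robust aggregate. Blanchard et al.~\cite{blanchard} proposed a specification for such aggregates, called $\alpha$-Byzantine resilience. It asks that the expected aggregate correlate with the true gradient, and that its moments be controlled by those of an honest report.

Roberts and Smyth \cite{roberts} combined this specification with expected smoothness \cite{khaled}. They showed that Byzantine Resilient SGD (BRSGD) approaches stationarity on every smooth objective that is bounded below, at a rate close to that of ordinary nonconvex SGD. This suggests that a resilient aggregate is about as useful as an unbiased gradient. Here we ask whether that is so. Is BRSGD the best use of such an aggregate? Does it minimize the loss when the loss is convex? What is the best that any method can do?

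\paragraph{Related Work}
Directions that merely correlate with the gradient go back to the pseudogradients of Polyak and Tsypkin \cite{polyak}. Upper bounds for SGD with such directions are given in \cite{bottou,ajalloeian,roberts,demidovich}. The `biased ABC' condition of \cite{demidovich} contains the model studied here.

With unbiased gradients of bounded variance, $\Theta(\eps^{-4})$ queries are needed to find an $\eps$-stationary point \cite{arjevani}. Drori and Shamir \cite{drorishamir} obtain a bound within a small constant factor of optimal, for SGD-type methods only. For convex objectives the cost drops to $\tilde{\bigO}(\eps^{-2})$ \cite{foster}. Rates for the objective value are classical \cite{nemirovski,stich}.

For Byzantine problems, \cite{gaucher} treats robust aggregates as inexact gradients, and \cite{ruan} gives tight error floors for SGD with robust aggregation. Vasin and Gasnikov \cite{vasin} prove a lower bound for linear-span methods under relative gradient error. A server that tracks individual nodes can achieve the rate $K^{-1/2}$ on convex problems against a fixed Byzantine set \cite{alistarh}; see also \cite{karimireddy}. We know of no earlier determination of the complexity of the model of \cite{roberts} on convex problems, or of its leading constant on nonconvex ones.

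\paragraph{Contributions}
Our results are summarized below. Here $L$ and $\mu$ are the smoothness and strong convexity constants, $\Delta$ is the initial optimality gap, and $R$ is the initial distance to a minimizer. The constants $A$ and $C$ come from the expected smoothness bound for the normalized aggregate (Assumption~\ref{ass_oracle}). The entries count rounds as $\eps\to0$. The middle column recalls the known results cited above.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Objective and error measure & Unbiased gradients & Resilient aggregates\\
\hline
nonconvex, gradient norm & $\Theta(\eps^{-4})$ & $\sim 2L(A\Delta^2+C\Delta)/\eps^4$\\
convex, gradient norm & $\tilde{\bigO}(\eps^{-2})$ & $\sim 2L(A\Delta^2+C\Delta)/\eps^4$\\
convex, gap, $C>0$ & $\Theta(CR^2/\eps^2)$ & $\sim 2LCR^4/(3\eps^3)$\\
convex, gap, $C=0$ & $\bigO(\eps^{-1})$ & $\sim 2LAR^4/\eps^2$\\
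strongly convex, gap, $C>0$ & $\Theta(C/(\mu\eps))$ & $\Theta(LC/(\mu^2\eps))$\\
\hline
\end{tabular}
\end{center}

The lower bounds hold for all randomized algorithms that see only the aggregate, in sufficiently high dimension. BRSGD attains the first, second and last rows. It cannot attain the other two: we give a convex problem in the plane on which it stays suboptimal whatever the learning rates. Those two rows are attained by the last iterate of BRSGD with weight decay.

The main new tool is a family of hard instances built from an electrical network. The adversary sends a fixed list of vectors. Each correlates with every gradient the algorithm can have reached, and is orthogonal to all the gradients still to come. The network makes this possible at an asymptotically negligible cost, which is why the constants are exact.

\paragraph{Structure}
Section~\ref{sec_model} sets out the model. Section~\ref{sec_upper} analyzes BRSGD with and without weight decay. Section~\ref{sec_lower} proves the matching lower bounds, and Section~\ref{sec_conclusion} concludes.

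\paragraph{Notation}
Norms are Euclidean, $[n]:=\{1,\ldots,n\}$, and $\conv$ denotes the convex hull. We write $a\sim b$ if $a/b\to1$.

\section{Problem \& Resilient Oracle Model}\label{sec_model}

\subsection{Byzantine Resilient Aggregates}
We wish to minimize $F:\R^d\to\R$, starting from the origin.

\begin{assumption}\label{ass_smooth}
$F$ has an $L$-Lipschitz gradient ($F$ is $L$-smooth), and $F^*:=\inf F>-\infty$.
\end{assumption}

In round $k=1,2,\ldots$ the server broadcasts a point $w_k$. Each honest node returns an independent copy of an unbiased gradient estimator $G(w_k)$, and the Byzantine nodes return arbitrary vectors. An aggregation rule maps the reports to a vector $A_k$. Let $\E_k$ denote expectation conditional on the history up to the choice of $w_k$. Then $\alpha$-Byzantine resilience \cite{blanchard} gives, for some $\alpha\in[0,\pi/2)$ and $E>0$,
\[
\ip{\E_k[A_k]}{\nabla F(w_k)}\ge(1-\sin\alpha)\|\nabla F(w_k)\|^2,\qquad
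\E_k[\|A_k\|^2]\le E\,\E_k[\|G(w_k)\|^2],
\]
along with similar bounds on third and fourth moments. Expected smoothness \cite{khaled} states that
\[
\E_k[\|G(w_k)\|^2]\le 2A_G(F(w_k)-F^*)+B_G\|\nabla F(w_k)\|^2+C_G .
\]
Setting $V_k:=A_k/(1-\sin\alpha)$ and $(A,B,C):=E\,(A_G,B_G,C_G)/(1-\sin\alpha)^2$, we obtain the two inequalities on which the analysis of \cite{roberts} rests.

\begin{assumption}[Resilient Oracle]\label{ass_oracle}
For all $k$,
\begin{align}
\ip{\E_k[V_k]}{\nabla F(w_k)}&\ge\|\nabla F(w_k)\|^2,\label{eq_angle}\\
\E_k[\|V_k\|^2]&\le 2A(F(w_k)-F^*)+B\|\nabla F(w_k)\|^2+C.\label{eq_moment}
\end{align}
\end{assumption}

An \emph{oracle} is any rule for producing such $V_k$ from $F$ and the history. Assumptions~\ref{ass_smooth} and \ref{ass_oracle} are in force throughout. We take $A,C\ge0$ and $B\ge1$, so the exact gradient is always a valid answer. Except in Section~\ref{sec_sc}, we also take $A+C>0$.

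\subsection{Algorithms and Complexity}
A \emph{$K$-round algorithm} chooses each $w_k$ as a measurable function of a random seed and $V_1,\ldots,V_{k-1}$. It chooses its output $\hat w$ in the same way from the seed and $V_1,\ldots,V_K$. No span condition or norm bound is imposed on these points. Our upper bounds use Algorithm~\ref{alg}, which is BRSGD when $\beta_k\equiv0$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require Learning rates $\alpha_k>0$, decay factors $\beta_k\in[0,1)$, and $w_1=0$.
\For{$k=1,2,\ldots$}
\State Broadcast $w_k$ and form the normalized aggregate $V_k$.
\State Set $w_{k+1}=(1-\beta_k)w_k-\alpha_kV_k$.
\EndFor
\end{algorithmic}
\caption{BRSGD with weight decay}\label{alg}
\end{algorithm}

\begin{definition}[Complexity]
The complexity of a task is the least $K$ such that, in every dimension, some $K$-round algorithm has expected error at most $\eps$ for every admissible objective and every oracle. Given $\Delta,R,\mu>0$, we consider four tasks:
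\begin{itemize}
\item $K_{\rm grad}(\eps)$: the error is $\|\nabla F(\hat w)\|$, and $F(0)-F^*\le\Delta$;
\item $K^{\rm cvx}_{\rm grad}(\eps)$: the same, with $F$ convex;
\item $K_{\rm cvx}(\eps)$: the error is $F(\hat w)-F^*$, and $F$ is convex with a minimizer of norm at most $R$;
\item $K_{\rm sc}(\eps)$: the error is $F(\hat w)-F^*$, and $F$ is $\mu$-strongly convex with $F(0)-F^*\le\Delta$.
\end{itemize}
\end{definition}

\subsection{Existing Convergence Theory}
In our normalization, the rate obtained by Roberts and Smyth reads as follows.

\begin{theorem}[Corollary 4.1, \cite{roberts}]\label{thm_old}
For $p\in(1/2,1)$, BRSGD with $\alpha_k=1/(LBk^p)$ satisfies $\min_{k\le K}\E[\|\nabla F(w_k)\|]=\bigO(K^{-(1-p)/2})$.
\end{theorem}

Its starting point is a one-step bound that we also use. Let $e_k:=\E[F(w_k)-F^*]$. Inserting \eqref{eq_angle} and \eqref{eq_moment} into the quadratic upper bound for an $L$-smooth function gives, for BRSGD,
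\begin{equation}\label{eq_step}
e_{k+1}\le(1+LA\alpha_k^2)e_k-\alpha_k\Big(1-\frac{LB\alpha_k}{2}\Big)\E[\|\nabla F(w_k)\|^2]+\frac{LC\alpha_k^2}{2}.
\end{equation}
The right-hand side of \eqref{eq_moment} grows at most quadratically in $w_k$. So with deterministic parameters the iterates of Algorithm~\ref{alg} are square integrable, and all these expectations are finite.

\section{New Convergence Analysis}\label{sec_upper}

\subsection{Stationary Points}
We first choose the learning rates that make the best use of \eqref{eq_step}. The weighting of the iterates follows \cite{khaled,roberts}.

\begin{theorem}\label{thm_grad}
Suppose $F(0)-F^*\le\Delta$. Set $D_1:=\Delta$ and
\[
\alpha_k:=\frac{\eps^2}{L(2AD_k+B\eps^2+C)},\qquad D_{k+1}:=D_k-\frac{\alpha_k\eps^2}{2},
\]
stopping at the first $K$ with $D_{K+1}\le0$. Run BRSGD and output $w_k$, $k\in[K]$, with probability proportional to
\[
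W_k:=\alpha_k\Big(1-\frac{LB\alpha_k}{2}\Big)\prod_{j=1}^k(1+LA\alpha_j^2)^{-1}.
\]
Then $\E[\|\nabla F(\hat w)\|^2]\le\eps^2$, and $K\sim2L(A\Delta^2+C\Delta)/\eps^4$ as $\eps\to0$.
\end{theorem}
\begin{proof}
We have $\alpha_1\le\alpha_k\le1/(LB)$, so $K$ is finite and $W_k>0$. The sequence $D_k$ satisfies \eqref{eq_step} with equality when $\E[\|\nabla F(w_k)\|^2]$ is replaced by $\eps^2$. Subtract the two recursions, divide by $\prod_{j\le k}(1+LA\alpha_j^2)$, and sum. This gives
\[
\sum_{k=1}^KW_k\big(\E[\|\nabla F(w_k)\|^2]-\eps^2\big)\le(e_1-D_1)-\frac{e_{K+1}-D_{K+1}}{\prod_{j\le K}(1+LA\alpha_j^2)}\le0,
\]
which is the first claim. For the second, note that
\[
\frac{K\eps^4}{2L}=\sum_{k=1}^K(2AD_k+B\eps^2+C)(D_k-D_{k+1}).
\]
This Riemann sum has mesh at most $\eps^2/(2L)$, so it tends to $\int_0^\Delta(2AD+C)\,dD$.
\end{proof}

\subsection{Failure of BRSGD on Convex Problems}
Theorem~\ref{thm_old} dispenses with the assumption of \cite{blanchard} that confines the iterates to a bounded region. Without confinement, small gradients need not mean a small loss, even when $F$ is convex and has a minimizer.

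\begin{theorem}\label{thm_fail}
There are a convex $L$-smooth function $F:\R^2\to\R$ that attains its minimum, a deterministic oracle, and a constant $c>0$ such that BRSGD satisfies $F(w_k)-F^*\ge c$ for all $k$. This holds for all nonnegative learning rates, even adaptively chosen ones.
\end{theorem}
\begin{proof}
Let $g(s):=(-2s^3,3s^2)$ and $Z:=\conv\{g(s):0\le s\le1\}$, and define
\[
F(w):=\max_{g\in Z}\ \ip{g}{w}-\tfrac12\|g\|^2 .
\]
Then $F$ is convex and $1$-smooth, $F\ge0=F(0)$, and $\nabla F(w)$ is the projection of $w$ onto $Z$. Put
\[
\omega(x):=x^{2/3}+x^{1/3}+5,\qquad\Omega:=\{(x,y):x\ge8,\ y\ge\omega(x)\}.
\]
The oracle answers $V:=-52\,(1,\omega'(x))$ on $\Omega$, and $\nabla F$ elsewhere. As $\omega$ is concave, a step of any length in the direction $-V$ stays in $\Omega$.

Fix $w=(x,y)\in\Omega$ and let $t:=x^{-1/3}\le1/2$. The point $\nabla F(w)$ maximizes the inner product with $(x',y'):=w-\nabla F(w)$ over $Z$. Here
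\[
0<x'\le x+2,\qquad y'\ge y-3\ge(x+2)(t+t^2).
\]
The unique maximizer of $3s^2y'-2s^3x'$ on $[0,1]$ is $s=\min\{1,y'/x'\}$. Hence $\nabla F(w)=g(s)$ with $t+t^2\le s\le1$. It follows that $s^2\le2(s-t)^2+2t^2\le4(s-t)$. Since $3\omega'(x)=2t+t^2$,
\[
\ip{V}{\nabla F(w)}=52s^2(2s-2t-t^2)\ge52s^2(s-t)\ge13s^4\ge\|\nabla F(w)\|^2 .
\]
Also $\|V\|^2\le3200$, and testing with $g(t)$ gives $F(w)\ge3t^2y-2t^3x-\frac{13}{2}t^4\ge1$.

Finally, multiply $F$ and $V$ by a constant $c\in(0,L]$ with $3200c^2\le2Ac+C$, so that \eqref{eq_moment} holds. Translate the problem so that the starting point lies in $\Omega$.
\end{proof}

\begin{remark}\label{rem_projection}
If $C>0$, projecting onto a ball that contains a minimizer does not help either. Let $\sigma:=\sqrt C$ and $Z:=\{g\in\R^2:\|g\|^2\le\sigma g_1\}$, and define
\[
F_\pm(w):=\max_{g\in Z}\ \ip{g}{w\mp(0,R)}-\|g\|^2/(2L).
\]
These functions have minimum value zero, attained at $\pm(0,R)$. The constant answer $V=(\sigma,0)$ is valid for both, so no algorithm can tell them apart. Suppose $\|\hat w\|\le R'$ with $R'\ge R$. Testing with $g=(2b^2/\sigma,\pm b)\in Z$, where $b:=R/(4R'/\sigma+2/L)$, gives $\max_\pm F_\pm(\hat w)\ge bR/2$, whatever the number of rounds. A convergent method must therefore be allowed to leave every fixed ball.
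\end{remark}

\subsection{Weight Decay}
Shrinking the iterate is a familiar device in relaxed greedy approximation \cite{jones} and in anchored SGD with unbiased gradients \cite{alacaoglu}. In our setting $V_k$ need not correlate with the displacement from a minimizer, so the usual analysis of distances is unavailable. We use the following estimate instead.

\begin{lemma}\label{lem_decay}
Let $F$ be convex and $\bar w\in\R^d$. Suppose $\beta_k$ is nonincreasing and $\alpha_k>Bc_k$, where $c_k:=L\alpha_k^2/(2(1-\beta_k))$. Define
\[
\Psi_k:=F(w_k)-F(\bar w)+\frac{L\beta_k}{2(1-\beta_k)}\|w_k\|^2,\qquad\bar C:=C+2A(F(\bar w)-F^*).
\]
Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq_decay}
\E_k[\Psi_{k+1}]\le(1-\beta_k+2Ac_k)\Psi_k+\frac{\beta_k^2\|\bar w\|^2}{4(\alpha_k-Bc_k)}+c_k\bar C .
\end{equation}
\end{lemma}
\begin{proof}
Write $g:=\nabla F(w_k)$ and $s:=w_{k+1}-w_k=-\alpha_kV_k-\beta_kw_k$. Taking squared norms in $-\alpha_kV_k=(1-\beta_k)s+\beta_kw_{k+1}$ gives the identity
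\[
\|s\|^2+\frac{\beta_k}{1-\beta_k}\|w_{k+1}\|^2=\frac{\alpha_k^2}{1-\beta_k}\|V_k\|^2+\beta_k\|w_k\|^2 .
\]
By smoothness and $\beta_{k+1}\le\beta_k$, it follows that
\[
\Psi_{k+1}\le F(w_k)-F(\bar w)-\alpha_k\ip{g}{V_k}-\beta_k\ip{g}{w_k}+c_k\|V_k\|^2+\frac{L\beta_k}{2}\|w_k\|^2 .
\]
Convexity gives $\ip{g}{w_k}\ge F(w_k)-F(\bar w)-\|\bar w\|\|g\|$. From \eqref{eq_moment} we have $\E_k[\|V_k\|^2]\le2A\Psi_k+B\|g\|^2+\bar C$. Together with \eqref{eq_angle}, these yield
\[
\E_k[\Psi_{k+1}]\le(1-\beta_k+2Ac_k)\Psi_k-(\alpha_k-Bc_k)\|g\|^2+\beta_k\|\bar w\|\|g\|+c_k\bar C .
\]
Maximizing over $\|g\|$ proves the claim.
\end{proof}

In the next result, $k_0$ is any constant large enough that $\beta_k<1$ and $\alpha_k>Bc_k$ for all $k$.

\begin{theorem}\label{thm_decay}
Let $F$ be convex.
\begin{enumerate}
\item[(a)] Take $\alpha_k=a(k+k_0)^{-2/3}$ and $\beta_k=\frac{4}{3(k+k_0)}$, with any $a>0$. Then for every $\bar w$,
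\[
\E[F(w_k)]-F(\bar w)\le\Big(\frac{4\|\bar w\|^2}{9a}+\frac{La^2\bar C}{2}+o(1)\Big)k^{-1/3}.
\]
In particular $\E[F(w_k)]\to F^*$, whether or not $F^*$ is attained.
\item[(b)] Suppose $F$ has a minimizer of norm at most $R$, and $C>0$. The choice $a^3=4R^2/(9LC)$ in (a) gives
\[
\E[F(w_k)]-F^*\le(1+o(1))\Big(\frac{2LCR^4}{3k}\Big)^{1/3}.
\]
\item[(c)] Suppose $F$ has a minimizer of norm at most $R$, and $C=0$. The choices $\alpha_k=(2LA(k+k_0))^{-1/2}$ and $\beta_k=2/(k+k_0)$ give
\[
\E[F(w_k)]-F^*\le(1+o(1))\,R^2\sqrt{2LA/k}.
\]
\end{enumerate}
In (b) and (c), the $o(1)$ terms are uniform in $F$, the oracle and the dimension.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem_decay}, $\E[\Psi_k]\le x_k$, where $x_1:=F(0)-F^*$ and $x_k$ satisfies \eqref{eq_decay} with equality. We use Chung's lemma \cite{chung}: if $x_k\ge0$ and
\[
x_{k+1}\le\Big(1-\frac{\lambda+o(1)}{k}\Big)x_k+\frac{b+o(1)}{k^{1+p}}\qquad\text{with }\lambda>p>0,
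\]
then $\limsup_k k^px_k\le b/(\lambda-p)$.

In (a) we have $\lambda=4/3$, $p=1/3$ and $b=4\|\bar w\|^2/(9a)+La^2\bar C/2$. In (b) and (c), take $\bar w$ to be a minimizer, so that $\bar C=C$. Replace $\|\bar w\|$ by $R$ and $x_1$ by its upper bound $LR^2/2$, which makes $x_k$ independent of the instance. In (b) we then have $b=2R^2/(3a)=(2LCR^4/3)^{1/3}$. In (c) we have $\lambda=3/2$, $p=1/2$ and $b=R^2\sqrt{2LA}$.
\end{proof}

\section{Optimal Convergence Rates}\label{sec_lower}
We now show that Theorems~\ref{thm_grad} and \ref{thm_decay} cannot be improved. The hard objective is a smoothed maximum of $N$ nearly affine pieces, of which only the first $k$ can be active in round $k$. The $k$th answer must correlate with the slopes of all these pieces. To conceal the later slopes, it must also be orthogonal to them.

\subsection{Hard Instances}
The first lemma supplies such vectors. Its dyadic edges come from the standard factorization of the triangular matrix of ones (see e.g.~\cite{dwork}). Property (ii) is a form of the triangle inequality for effective resistance \cite{klein}.

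\begin{lemma}\label{lem_network}
Let $p_1\ge\cdots\ge p_N>0$, let $r_1,\ldots,r_N,\rho>0$, and put $h:=\lfloor\log_2N\rfloor+1$. There are vectors $a_1,\ldots,a_N$ and $v_1,\ldots,v_N$ in $\R^N$ such that, with $a_{N+1}:=0$:
\begin{enumerate}
\item[(i)] $\ip{v_k}{a_i}$ equals $p_i$ if $i\le k$, and equals $0$ if $i>k$;
\item[(ii)] $\|a_{k+1}-a_i\|^2-\|a_k-a_i\|^2\le r_k$ for all $k\in[N]$ and $i\in[N+1]$;
\item[(iii)] $\|a_1\|^2\le\rho$, and $\|a_i\|^2\le h^2\rho$ for all $i$;
\item[(iv)] $\|v_k\|^2\le p_k^2/r_k+\sum_{i<k}(p_i-p_{i+1})^2/r_i+2p_1^2/\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form a weighted multigraph on $[N+1]$ with three kinds of edges:
\begin{itemize}
\item a path edge $\{k,k+1\}$ of weight $1/r_k$, for each $k\in[N]$;
\item one edge $\{1,N+1\}$ of weight $1/\rho$;
\item for each level $l=0,\ldots,h-1$ and each integer $t\ge0$ with $(t+1)2^l\le N$, a dyadic edge $\{N+1-(t+1)2^l,\ N+1-t2^l\}$ of weight $1/(h\rho)$.
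\end{itemize}
For $f,f'\in\R^{N+1}$, let $\mathcal E(f,f')$ be the weighted sum of $(f_i-f_j)(f'_i-f'_j)$ over all edges $\{i,j\}$. This is an inner product on $\mathcal H:=\{f:f_{N+1}=0\}$, and we identify $\mathcal H$ isometrically with $\R^N$. Define $a_i\in\mathcal H$ by $\mathcal E(a_i,f)=f_i$ for all $f\in\mathcal H$. Put $v_k:=(p_1,\ldots,p_k,0,\ldots,0)\in\mathcal H$. Then (i) is immediate.

For (iv), the path edges contribute the first two terms, and the edge $\{1,N+1\}$ contributes $p_1^2/\rho$. The entries of $v_k$ decrease from $p_1$ to $0$, so each dyadic level contributes at most $p_1^2/(h\rho)$.

For (iii), the edge $\{1,N+1\}$ gives $f_1^2\le\rho\,\mathcal E(f,f)$ on $\mathcal H$. Deleting the nonzero binary digits of $N+1-i$, lowest first, joins $i$ to $N+1$ by at most $h$ dyadic edges. By Cauchy--Schwarz, $f_i^2\le h^2\rho\,\mathcal E(f,f)$. These are the claimed bounds on the norms of $a_1$ and $a_i$.

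For (ii), let $\psi:=a_k-a_{k+1}$. The edge $\{k,k+1\}$ gives $\|\psi\|^2\le r_k$ in the same way. Since $\mathcal E$ ignores additive constants, $\mathcal E(\psi,f)=f_k-f_{k+1}$ for all $f\in\R^{N+1}$. Take $f_i:=\max\{\psi_i-\psi_k,0\}$. Comparing edge by edge,
\[
\mathcal E(f,f)\le\mathcal E(\psi,f)=-f_{k+1}\le0 .
\]
So $f$ is constant, and hence zero because $f_k=0$. Thus $\ip{\psi}{a_i-a_k}=\psi_i-\psi_k\le0$ for all $i$. Expanding $\|a_i-a_{k+1}\|^2=\|(a_i-a_k)+\psi\|^2$ gives (ii).
\end{proof}

The next lemma turns a list of slopes into an objective. It adapts the smoothed maximum of \cite{nemirovski,guzman}, in the sharp form used in \cite{drori,droritaylor}. The small multiples of $\|y\|$ are a device from \cite{garg}, and allow queries of any norm.

\begin{lemma}\label{lem_chain}
Let $g_1,\ldots,g_N\in\R^d$ and $D_1,\ldots,D_N\in\R$, and put $g_{N+1}:=0$ and $D_{N+1}:=0$. Suppose that
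\begin{equation}\label{eq_chain}
\|g_{j+1}-g_i\|^2-\|g_j-g_i\|^2<2L(D_j-D_{j+1})\qquad\text{for all }j\in[N],\ i\in[N+1].
\end{equation}
For $\tau\ge0$, define
\begin{align*}
\ell_j(y)&:=\ip{g_j}{y}+\frac{\|g_j\|^2}{2L}+D_j+(N+1-j)\tau\|y\|,\\
F(w)&:=\min_{y}\Big\{\max_{j\in[N+1]}\ell_j(y)+\frac L2\|y-w\|^2\Big\}.
\end{align*}
Then $F$ is nonnegative, convex and $L$-smooth, and its gradients lie within $N\tau$ of $\conv\{g_1,\ldots,g_{N+1}\}$. For all sufficiently small $\tau\ge0$, we have $F(0)=D_1+\bigO(\tau)$ and the following property. If $k\in[N]$ and
\begin{equation}\label{eq_hidden}
|\ip{g_j}{w}|\le\tau\|w\|/2\qquad\text{for all }j\ge k,
\end{equation}
then
\begin{equation}\label{eq_chain_out}
\dist\big(\nabla F(w),\conv\{g_1,\ldots,g_k\}\big)\le N\tau,\qquad F(w)\ge D_k-\bigO(\tau).
\end{equation}
The threshold for $\tau$ and the implied constants depend only on $L$, the $D_j$ and the Gram matrix of the $g_j$.
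\end{lemma}
\begin{proof}
$F$ is the Moreau envelope of the convex function $\max_j\ell_j\ge\ell_{N+1}=0$. So it is nonnegative, convex and $L$-smooth. With $g:=\nabla F(w)$, the minimum is attained at $y=w-g/L$, and $g$ is a subgradient of $\max_j\ell_j$ at $y$. Hence $g$ lies within $N\tau$ of the convex hull of those $g_j$ for which $\ell_j(y)$ is maximal. Moreover $F(w)=\max_j\phi_j$, where
\[
\phi_j:=\ell_j(y)+\frac{\|g\|^2}{2L}=\ip{g_j}{w}+(N+1-j)\tau\|y\|+D_j+\frac{\|g_j-g\|^2}{2L}.
\]
Assume \eqref{eq_hidden}. Since $\|y\|\ge\|w\|-\|g\|/L$, for $k\le j\le N$ we have
\[
\phi_j-\phi_{j+1}\ge D_j-D_{j+1}-\frac{\|g_{j+1}-g\|^2-\|g_j-g\|^2}{2L}-\bigO(\tau).
\]
The numerator is affine in $g$. By \eqref{eq_chain}, the right-hand side is therefore positive for small $\tau$. So no index above $k$ is maximal, which is the first part of \eqref{eq_chain_out}. The second follows from $F(w)\ge\phi_k\ge D_k-\bigO(\tau)$. Finally, $w=0$ satisfies \eqref{eq_hidden} with $k=1$. There $\|g-g_1\|\le N\tau$, and $F(0)=\phi_1=D_1+\bigO(\tau)$.
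\end{proof}

We now combine the two lemmas. In the statement, $D_k$ and $\gamma_k$ are the optimality gap and gradient norm that the adversary maintains in round $k$.

\begin{lemma}\label{lem_hard}
Let $\eta\in(0,1)$, let $D_1>\cdots>D_N>D_{N+1}=0$, and let $\gamma_1\ge\cdots\ge\gamma_N>\gamma_{N+1}=0$. Put $\delta_k:=D_k-D_{k+1}$ and $h:=\lfloor\log_2N\rfloor+1$. Suppose that
\begin{equation}\label{eq_h1}
\gamma_1(\gamma_k-\gamma_{k+1})<\eta L\delta_k\qquad\text{for }k\le N,
\end{equation}
and that, for $k<N$,
\begin{equation}\label{eq_h2}
\frac{(1+\eta)^2}{1-\eta}\bigg[\frac{\gamma_k^4}{2L\delta_k}+\sum_{i<k}\frac{(\gamma_i^2-\gamma_{i+1}^2)^2}{2L\delta_i}+\frac{4h^2\gamma_1^4}{\eta\gamma_N^2}\bigg]<2AD_k+C .
\end{equation}
Let $\Delta>D_1$ and $R>\max_{j\le N}(D_j/\gamma_j+\gamma_j/L)$. Then the following holds for all large $d$. For every $(N-1)$-round algorithm, there are an oracle and a convex $L$-smooth $F$, with $F(0)-F^*\le\Delta$ and a minimizer of norm $R$, such that
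\[
\E[F(\hat w)-F^*]\ge(1-\eta)^2D_N,\qquad\E[\|\nabla F(\hat w)\|]\ge(1-\eta)^2\gamma_N .
\]
\end{lemma}
\begin{proof}
\emph{The objective.} Apply Lemma~\ref{lem_network} with
\[
p_i:=(1+\eta)\gamma_i^2,\qquad r_k:=2L(1-\eta)\delta_k,\qquad\rho:=\eta\gamma_N^2/(2h^2).
\]
Embed $\R^N$ in $\R^d$, let $u$ be a unit vector orthogonal to it, and set $g_i:=a_i+\gamma_iu$. By (iii), (iv) and \eqref{eq_h2},
\begin{equation}\label{eq_slack}
\|g_i\|^2<p_i\quad(i\le N),\qquad\|v_k\|^2<2AD_k+C\quad(k<N).
\end{equation}
We have $(\gamma_{j+1}-\gamma_i)^2-(\gamma_j-\gamma_i)^2\le2\gamma_1(\gamma_j-\gamma_{j+1})$. So (ii) and \eqref{eq_h1} imply \eqref{eq_chain}. Let $F$ be given by Lemma~\ref{lem_chain} with a small $\tau>0$, chosen independently of $d$. Then $F(0)\le\Delta$. Also, for $j\le N$,
\[
\ell_j(-Ru)\le-R\gamma_j+\gamma_j^2/L+D_j+N\tau R<0 .
\]
Hence $F(-Ru)=0=F^*$.

\emph{Valid answers.} Suppose $w$ satisfies \eqref{eq_hidden} with $k<N$. Then $\nabla F(w)$ is within $N\tau$ of a convex combination $\sum_{i\le k}\lambda_ig_i$, and so
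\[
\ip{v_k}{\nabla F(w)}\ge\sum_{i\le k}\lambda_ip_i-\bigO(\tau),\qquad
\|\nabla F(w)\|^2\le\sum_{i\le k}\lambda_i\|g_i\|^2+\bigO(\tau).
\]
In addition $F(w)\ge D_k-\bigO(\tau)$. The inequalities \eqref{eq_slack} are strict, so for small $\tau$ the vector $v_k$ satisfies \eqref{eq_angle} and \eqref{eq_moment} at $w$. If instead \eqref{eq_hidden} holds with $k=N$, then for small $\tau$,
\begin{equation}\label{eq_end}
F(w)\ge(1-\eta)D_N,\qquad\|\nabla F(w)\|\ge\ip{u}{\nabla F(w)}\ge(1-\eta)\gamma_N .
\end{equation}

\emph{Randomized algorithms.} As in \cite{woodworth}, let $U$ be a uniformly random orthogonal $d\times d$ matrix, independent of the seed. Use the objective $F(U^\top\cdot)$. In round $k$ the oracle answers $Uv_k$ if this is valid at the query, and the exact gradient otherwise.

Let $w_1,\ldots,w_{N-1}$ be the queries, and $w_N$ the output, obtained by feeding the algorithm $Uv_1,\ldots,Uv_{N-1}$. For $j\ge k$, the vector $g_j$ is orthogonal to $v_1,\ldots,v_{k-1}$. Condition on the seed and on $Uv_1,\ldots,Uv_{k-1}$. Then $w_k$ is fixed, while $Ug_j$ is uniform on a centered sphere in a subspace of dimension at least $d-N$. By Chebyshev's inequality,
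\[
\mathbb P\big(|\ip{Ug_j}{w_k}|>\tau\|w_k\|/2\big)\le\frac{4\|g_j\|^2}{\tau^2(d-N)} .
\]
For large $d$, a union bound shows that with probability at least $1-\eta$, each $U^\top w_k$ satisfies \eqref{eq_hidden} with index $k$. On this event the true run coincides with the one just described, by induction on $k$, and \eqref{eq_end} applies to its output. By averaging, there is a fixed $U$ for which the event has probability at least $1-\eta$ over the seed.
\end{proof}

\subsection{Exact Complexity}
We can now prove the main result.

\begin{theorem}\label{thm_main}
Fix $L,\Delta,R>0$, $B\ge1$ and $A,C\ge0$ with $A+C>0$. As $\eps\to0$,
\begin{align}
K_{\rm grad}(\eps)\sim K^{\rm cvx}_{\rm grad}(\eps)&\sim\frac{2L(A\Delta^2+C\Delta)}{\eps^4},\label{eq_main1}\\
K_{\rm cvx}(\eps)&\sim\frac{2LAR^4}{\eps^2}+\frac{2LCR^4}{3\eps^3}.\label{eq_main2}
\end{align}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{thm_grad} and \ref{thm_decay}, Jensen's inequality, and $K^{\rm cvx}_{\rm grad}\le K_{\rm grad}$. For the lower bounds we fix $\eta\in(0,1)$ and apply Lemma~\ref{lem_hard}. Implied constants may depend on everything except $\eps$ and the indices.

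\emph{Proof of \eqref{eq_main1}.} Let $M:=A\Delta^2+C\Delta$ and $\gamma:=\eps/(1-\eta)^3$, and put
\[
N:=\bigg\lfloor\frac{(1-\eta)^3}{(1+\eta)^2}\cdot\frac{2LM}{\gamma^4}\bigg\rfloor .
\]
For $k\in[N]$, set $\gamma_k:=\gamma$ and define $D_k>0$ by
\[
AD_k^2+CD_k=M\big(1-(1-\eta)k/N\big).
\]
Then $D_1<\Delta$, and $D_N$ is a positive constant independent of $\eps$. Condition \eqref{eq_h1} is trivial for $k<N$, and holds for $k=N$ once $\eps$ is small.

For $k<N$ we have $\delta_k(2AD_k+C)\ge(1-\eta)M/N$. So the first term of \eqref{eq_h2}, with its prefactor, is at most $(1-\eta)(2AD_k+C)$. The second term vanishes, and the third is $\bigO(\eps^2\log^2(1/\eps))$. Thus \eqref{eq_h2} holds for small $\eps$.

Apply the lemma with any large enough radius. Every $(N-1)$-round algorithm then has expected error at least $(1-\eta)^2\gamma>\eps$ on some convex instance. Hence $K^{\rm cvx}_{\rm grad}(\eps)\ge N$. Letting $\eps\to0$ and then $\eta\to0$ gives \eqref{eq_main1}.

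\emph{Proof of \eqref{eq_main2}.} Let $\Gamma(\eps)$ denote the right-hand side of \eqref{eq_main2}, so that
\[
|\Gamma'(D)|=2LR^4(2AD+C)/D^4 .
\]
Put
\[
D_-:=\frac{\eps}{(1-\eta)^3},\qquad\theta:=\frac{(1-\eta)^3}{(1+\eta)^6},\qquad N:=\lfloor\theta\,\Gamma(D_-)\rfloor .
\]
Choose $D_-/\eta=D_1>\cdots>D_N=D_-$ so that the values $\Gamma(D_k)$ are equally spaced, and set $\gamma_k:=(1+\eta)D_k/R$. For small $\eps$, condition \eqref{eq_h1} holds because $\gamma_1\to0$. Also $D_j/\gamma_j+\gamma_j/L=R/(1+\eta)+\bigO(\eps)<R$.

Since $\Gamma(D_1)\le\eta\,\Gamma(D_N)$, the common spacing is at least $(1-\eta)/\theta$. On $[D_N,D_1]$ we have $|\Gamma'|=\Theta(\Gamma(\eps)/\eps)$, so $\delta_k=\Theta(\eps/N)$ for $k<N$. The mean value theorem now gives $\delta_k|\Gamma'(D_k)|\ge(1-\eta-o(1))/\theta$, uniformly in $k<N$. Therefore
\[
\frac{(1+\eta)^2}{1-\eta}\cdot\frac{\gamma_k^4}{2L\delta_k}\le(1-\eta+o(1))(2AD_k+C).
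\]
The other two terms of \eqref{eq_h2} are $\bigO(\eps^3)$ and $\bigO(\eps^2\log^2(1/\eps))$. Both are negligible, because $2AD_k+C$ is at least a constant multiple of $\eps$. Thus \eqref{eq_h2} holds for small $\eps$.

The lemma gives an expected error of at least $(1-\eta)^2D_N>\eps$. Hence $K_{\rm cvx}(\eps)\ge N\ge\theta(1-\eta)^9\,\Gamma(\eps)-1$. Letting $\eps\to0$ and then $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
The hard runs satisfy the full definition of resilience in \cite{blanchard}, with $\alpha=0$. Let $\sigma^2:=2A(F(w)-F^*)+C$, and let honest nodes report $G=\nabla F(w)+\sigma\xi$, where $\xi$ is a uniform unit vector orthogonal to $\nabla F(w)$. This estimator is unbiased and satisfies expected smoothness. Our answers have $\|V\|\le\|G\|$ surely, so the moment conditions of every order hold.

These runs can also be produced by the Krum rule \cite{blanchard} with a single Byzantine node, by the mechanism observed in \cite{mhamdi}. As $d\to\infty$, squared distances between honest reports concentrate at $2\sigma^2$. Their squared distances to $V=Uv_k$ concentrate at $\sigma^2+\|V-\nabla F(w)\|^2\le\sigma^2+\|V\|^2<2\sigma^2$. So Krum selects $V$ with probability tending to one.
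\end{remark}

\subsection{Strongly Convex Objectives}\label{sec_sc}
With unbiased gradients, the linear-rate term in \cite{khaled} involves the sum of $L/\mu$ and $A/\mu$ under convexity. Under the Polyak--\L ojasiewicz inequality alone, it involves their product. With a resilient oracle, the product is unavoidable even for strongly convex objectives. The proof places many copies of the previous construction in sequence.

\begin{theorem}\label{thm_sc}
There is an absolute constant $c_0$ with the following property. Let $\kappa:=L/\mu\ge1$, $B\ge2$ and $\eps\le\Delta/25$. If $A/\mu+B\ge c_0\log^2(2\kappa)$, then
\[
K_{\rm sc}(\eps)=\Theta\bigg(\kappa\Big(\frac A\mu+B\Big)\log\frac\Delta\eps+\frac{\kappa C}{\mu\eps}\bigg),
\]
with absolute implied constants. If $C>0$, the same holds for all sufficiently small $\eps$ without the condition on $A/\mu+B$.
\end{theorem}
\begin{proof}
Dividing $F$ and $V_k$ by $\mu$, we may assume that $\mu=1$ and $L=\kappa$.

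\emph{Upper bound.} This part is standard (compare \cite{khaled,demidovich}). Run BRSGD with
\[
D_1:=\Delta,\qquad\alpha_k:=\frac{2D_k}{\kappa(2(A+B)D_k+C)}\le\frac1{\kappa B},\qquad D_{k+1}:=(1-\alpha_k)D_k .
\]
Using $\|\nabla F\|^2\ge2(F-F^*)$ in \eqref{eq_step} gives
\[
e_{k+1}\le\big(1-2\alpha_k+\kappa(A+B)\alpha_k^2\big)e_k+\kappa C\alpha_k^2/2 .
\]
The coefficient of $e_k$ is nonnegative, so $e_k\le D_k$ by induction. The sequence $D_k$ spends $\bigO(\kappa(A+B+C/D))$ rounds in $[D,2D]$. Summing over dyadic intervals gives the bound.

\emph{One block.} Let $N:=\lfloor(\kappa-1)/32\rfloor$, so that $N+1\ge\kappa/33$. If $N\ge1$, apply Lemma~\ref{lem_network} with $p_i=r_i=\rho=1$. Then apply Lemma~\ref{lem_chain} with smoothness $\kappa-1$, slopes $a_i$, values $(N+1-i)/(\kappa-1)$ and $\tau=0$. This gives a convex function $F_0\ge0$ on $\R^N$ with
\[
F_0(0)\le\tfrac1{32},\qquad\|\nabla F_0(0)\|\le1,\qquad\|\nabla F_0\|\le h\le\log_2(2\kappa).
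\]
Choose orthonormal coordinates by applying Gram--Schmidt to $v_1,\ldots,v_N$. If $N=0$, put $F_0:=0$ and $h:=1$. Define $f:\R^{N+1}\to\R$ by $f(x):=F_0(x_1,\ldots,x_N)+x_{N+1}$.

Let $P_k$ denote projection onto the first $k$ coordinates. We claim that, for $k\in[N+1]$,
\begin{equation}\label{eq_block}
x=P_{k-1}x\quad\Longrightarrow\quad\|P_k(x+\nabla f(x))\|\ge1/8 .
\end{equation}
For $k=N+1$, the last coordinate of this vector is $1$. For $k\le N$, we have $\ip{v_k}{\nabla f(x)}=1$ by \eqref{eq_chain_out}, and $\|v_k\|^2\le3$. If $\|x\|\le1/4$, the component of $x+\nabla f(x)$ along $v_k$ is thus at least $1/\sqrt3-1/4>1/8$. If $\|x\|>1/4$, we use $\ip{x}{\nabla f(x)}\ge f(x)-f(0)\ge-1/32$. The component along $x$ is then at least $\|x\|-1/(32\|x\|)\ge1/8$. Both $v_k$ and $x$ lie in the range of $P_k$, so \eqref{eq_block} follows.

\emph{Many blocks.} Let $T_1$ be either $\Delta$ or $25\eps$, and put
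\[
\vartheta:=\frac{5400}{A+B+C/T_1},\qquad T_j:=(1-\vartheta)^{j-1}T_1,\qquad J:=1+\bigg\lfloor\frac{\log(T_1/(9\eps))}{2\vartheta}\bigg\rfloor .
\]
For large $c_0$, the hypothesis gives $\vartheta\le\min\{1/2,h^{-2}\}$. If $C>0$, this inequality also holds for $T_1=25\eps$ and small $\eps$ without the hypothesis. It implies $T_J\ge9\eps$.

Define $s_j>0$ by $s_j^2:=\vartheta T_j$ for $j<J$ and $s_J^2:=T_J$, so that $\sum_{i\ge j}s_i^2=T_j$. With $n:=J(N+1)$, define on $\R^n$ the function
\[
\Phi(x^{(1)},\ldots,x^{(J)}):=\sum_{j=1}^Js_j^2f(x^{(j)}/s_j).
\]
It is convex, Lipschitz and $(\kappa-1)$-smooth. Suppose coordinate $k$ lies in block $j<J$, and $x=P_{k-1}x$. By \eqref{eq_block} and the bounds on $\nabla F_0$,
\begin{equation}\label{eq_blocks}
\|P_k(x+\nabla\Phi(x))\|\ge\frac{s_j}8,\qquad\|(I-P_k)\nabla\Phi(x)\|^2\le(h^2+1)s_j^2+2T_{j+1}\le3T_j .
\end{equation}
Let $U$ be a uniformly random $d\times n$ matrix with orthonormal columns, and set
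\[
F(w):=\Phi(U^\top w)+\tfrac12\|w\|^2 .
\]
Then $F$ is $1$-strongly convex and $\kappa$-smooth, and $F(0)-F^*\le(\frac1{32}+\frac12)T_1\le\Delta$.

\emph{The oracle.} Let $K:=(J-1)(N+1)$. In round $k\le K$, with coordinate $k$ in block $j$, put
\[
x:=P_{k-1}U^\top w_k,\qquad z:=w_k+UP_k\nabla\Phi(x),\qquad V:=1.1\Big(1+\frac{3T_j}{\|z\|^2}\Big)z,
\]
with $V:=0$ if $z=0$. The oracle answers $V$ if this is valid, and the exact gradient otherwise.

The vector $V$ depends only on $w_k$ and the first $k$ columns of $U$. So when the algorithm is fed these vectors, $w_k$ depends only on the seed and the first $k-1$ columns. Fix a small $\tau>0$ and write $w_{K+1}:=\hat w$. As in Lemma~\ref{lem_hard}, for large $d$ the event
\[
\|(I-P_{k-1})U^\top w_k\|\le\tau\|w_k\|\qquad\text{for all }k\le K+1
\]
has probability at least $1/2$. We work on this event, with implied constants independent of $d$ and $w_k$.

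Let $w^*$ be the minimizer of $F$. The last coordinate of block $i$ of $U^\top w^*$ is $-s_i$. So for every $k\le K+1$ in block $j$,
\[
\|w_k-w^*\|\ge\sqrt{T_j}-\tau\big(\|w_k-w^*\|+\|w^*\|\big).
\]
Write $g:=\nabla F(w_k)$. For small $\tau$, strong convexity now gives
\begin{equation}\label{eq_scgap}
F(w_k)-F^*\ge T_j/4,\qquad\|g\|^2\ge T_j/2 .
\end{equation}

It remains to check that $V$ is valid for $k\le K$. Since $\|w_k\|\le\|z\|+\bigO(1)$, the first bound in \eqref{eq_blocks} gives $\|z\|\ge s_j/9$ for small $\tau$. Hence $\|w_k\|=\bigO(\|z\|)$. Let $\chi:=U(I-P_k)\nabla\Phi(x)$, so that $\|\chi\|^2\le3T_j$. Both $\|g-z-\chi\|$ and $|\ip{z}{\chi}|$ are $\bigO(\tau\|z\|)$. Therefore
\[
\ip{z}{g}=(1+\bigO(\tau))\|z\|^2,\qquad\|g\|^2=(1+\bigO(\tau))(\|z\|^2+\|\chi\|^2).
\]
For small $\tau$ this gives $\ip{V}{g}\ge\|g\|^2$. It also gives
\[
\|V\|^2=1.21\Big(\|z\|^2+6T_j+\frac{9T_j^2}{\|z\|^2}\Big)\le\frac54\|g\|^2+\frac{900T_j}{\vartheta}\le\frac54\|g\|^2+\frac{(A+B)T_j+C}{6}.
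\]
By \eqref{eq_scgap} and $B-5/4\ge3B/8$, the right-hand side is at most $2A(F(w_k)-F^*)+B\|g\|^2+C$. So every answer is valid.

By \eqref{eq_scgap} with $k=K+1$, for some fixed $U$ the expected error is at least $T_J/8>\eps$. Thus
\[
K_{\rm sc}(\eps)>K=\Omega\big(\kappa(A+B+C/T_1)\log(T_1/(9\eps))\big).
\]
The two choices of $T_1$ give the two terms of the theorem. When $C>0$ and $\eps$ is small, the second term dominates, so $T_1=25\eps$ alone suffices.
\end{proof}

\section{Conclusion}\label{sec_conclusion}
We have determined what can be achieved with an aggregate that is known only to be Byzantine resilient and to satisfy expected smoothness. For stationary points, the one-step inequality behind \cite{roberts} already yields the optimal complexity, including its constant, and convexity adds nothing. For convex minimization, a resilient aggregate is polynomially less useful than an unbiased gradient. BRSGD itself can fail there, while BRSGD with vanishing weight decay is asymptotically optimal.

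Our lower bounds need high dimension, and concern methods that see only the aggregate. Whether a given rule is resilient against all attacks is a separate question \cite{blanchard,karimireddy}. The bounds do show that faster rates must use more than the resilience conditions, for example the histories of individual nodes \cite{alistarh}.

We leave open the exact constant in the strongly convex case. We also leave open the optimal rates under the further condition $\|\E_k[V_k]\|=\bigO(\|\nabla F(w_k)\|)$ of \cite{bottou}, which the instances of Theorem~\ref{thm_main} do not satisfy.

\begin{thebibliography}{99}\small
\bibitem{ajalloeian} A.~Ajalloeian and S.~U. Stich, \emph{On the convergence of SGD with biased gradients}, arXiv:2008.00051, 2020.
\bibitem{alacaoglu} A.~Alacaoglu, Y.~Malitsky and S.~J. Wright, \emph{Towards weaker variance assumptions for stochastic optimization}, preprint, 2025.
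\bibitem{alistarh} D.~Alistarh, Z.~Allen-Zhu and J.~Li, \emph{Byzantine stochastic gradient descent}, NeurIPS, 2018.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro and B.~Woodworth, \emph{Lower bounds for non-convex stochastic optimization}, Math. Program., 199 (2023).
\bibitem{blanchard} P.~Blanchard, E.~M. El~Mhamdi, R.~Guerraoui and J.~Stainer, \emph{Machine learning with adversaries: Byzantine tolerant gradient descent}, NeurIPS, 2017.
\bibitem{bottou} L.~Bottou, F.~E. Curtis and J.~Nocedal, \emph{Optimization methods for large-scale machine learning}, SIAM Rev., 60 (2018).
\bibitem{chung} K.~L. Chung, \emph{On a stochastic approximation method}, Ann. Math. Statist., 25 (1954).
\bibitem{demidovich} Y.~Demidovich, G.~Malinovsky, I.~Sokolov and P.~Richt\'arik, \emph{A guide through the zoo of biased SGD}, NeurIPS, 2023.
\bibitem{drori} Y.~Drori, \emph{The exact information-based complexity of smooth convex minimization}, J. Complexity, 39 (2017).
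\bibitem{drorishamir} Y.~Drori and O.~Shamir, \emph{The complexity of finding stationary points with stochastic gradient descent}, ICML, 2020.
\bibitem{droritaylor} Y.~Drori and A.~Taylor, \emph{On the oracle complexity of smooth strongly convex minimization}, J. Complexity, 68 (2022).
\bibitem{dwork} C.~Dwork, M.~Naor, T.~Pitassi and G.~N. Rothblum, \emph{Differential privacy under continual observation}, STOC, 2010.
\bibitem{mhamdi} E.~M. El~Mhamdi, R.~Guerraoui and S.~Rouault, \emph{The hidden vulnerability of distributed learning in Byzantium}, ICML, 2018.
\bibitem{foster} D.~J. Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan and B.~Woodworth, \emph{The complexity of making the gradient small in stochastic convex optimization}, COLT, 2019.
\bibitem{garg} A.~Garg, R.~Kothari, P.~Netrapalli and S.~Sherif, \emph{No quantum speedup over gradient descent for non-smooth convex optimization}, ITCS, 2021.
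\bibitem{gaucher} R.~Gaucher, A.~Dieuleveut and H.~Hendrikx, \emph{From inexact gradients to Byzantine robustness: acceleration and optimization under similarity}, arXiv:2602.03329, 2026.
\bibitem{guzman} C.~Guzm\'an and A.~Nemirovski, \emph{On lower complexity bounds for large-scale smooth convex optimization}, J. Complexity, 31 (2015).
\bibitem{jones} L.~K. Jones, \emph{A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training}, Ann. Statist., 20 (1992).
\bibitem{karimireddy} S.~P. Karimireddy, L.~He and M.~Jaggi, \emph{Learning from history for Byzantine robust optimization}, ICML, 2021.
\bibitem{khaled} A.~Khaled and P.~Richt\'arik, \emph{Better theory for SGD in the nonconvex world}, Trans. Mach. Learn. Res., 2023.
\bibitem{klein} D.~J. Klein and M.~Randi\'c, \emph{Resistance distance}, J. Math. Chem., 12 (1993).
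\bibitem{nemirovski} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{polyak} B.~T. Polyak and Ya.~Z. Tsypkin, \emph{Pseudogradient adaptation and training algorithms}, Autom. Remote Control, 34 (1973).
\bibitem{roberts} L.~Roberts and E.~Smyth, \emph{A simplified convergence theory for Byzantine resilient stochastic gradient descent}, EURO J. Comput. Optim., 10 (2022), 100038.
\bibitem{ruan} B.~Ruan, X.~Wang and Y.-F. Liu, \emph{Byzantine-robust distributed SGD: a unified analysis and tight error bounds}, arXiv:2604.10179, 2026.
\bibitem{stich} S.~U. Stich, \emph{Unified optimal analysis of the (stochastic) gradient method}, arXiv:1907.04232, 2019.
\bibitem{vasin} A.~Vasin and A.~Gasnikov, \emph{Applying potential theory to lower bounds for gradient methods with a relative error oracle}, arXiv:2611.38643, 2026.
\bibitem{woodworth} B.~Woodworth and N.~Srebro, \emph{Lower bound for randomized first order convex optimization}, arXiv:1709.03594, 2017.
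\end{thebibliography}

\end{document}
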